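# Computational Complexity of Data-Oriented Parsing in Terms of the Treebank

Claude

*Autonomous unpublished manuscript*

## Abstract

The grammar of Data-Oriented Parsing is exponentially larger than the treebank that defines it. We prove that, with the treebank as input, computing the Most Probable Derivation (MPD) is NP-hard, even for a sentence that has only one parse. We then let the weight of a fragment be a non-decreasing function of its frequency. Under the Exponential Time Hypothesis, the MPD is tractable exactly when this function is bounded, and the probability of a sentence is tractable exactly when it is a polynomial. No weighting therefore makes both tractable. We determine the exponents of both problems under the strong form of the hypothesis, and prove the corresponding bounds on grammar size unconditionally.

## 1 Motivation

Data-Oriented Parsing (DOP) takes all fragments of the trees in a treebank as the elementary-trees of a Stochastic Tree-Substitution Grammar (STSG) (Bod, 1992). Sima'an (1996) proved that computing the Most Probable Parse (**MPP**) under an STSG is NP-hard, whereas the Most Probable Derivation (**MPD**) can be found in polynomial time. One of his proposed remedies is to adjust the probabilities of the elementary-trees and then use the MPD.

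Polynomial time here means polynomial in the size of the grammar, and a DOP grammar can be exponentially larger than its treebank. For sums over derivations, Goodman (1996) removed this obstacle by constructing an equivalent Stochastic Context-Free Grammar (SCFG) whose size is linear in the treebank. But his construction divides the probability of a fragment among its occurrences, so the best derivation of the SCFG need not be the MPD. Parsers that search for the best derivations have instead sampled the fragments (Bod, 2000) or selected a small set of them (Sangati and Zuidema, 2011).

This paper asks whether the MPD is still the easy problem when the input is the treebank, and, if it is not, which adjustments of the probabilities make it easy. To our knowledge neither question has been studied.

The first answer is no. There are instances with a single parse, whose probability is easy to compute, on which finding the best derivation is NP-hard. For the second question we give a fragment that occurs $c$ times the weight $\varphi(c)$. The complexity is then decided by two numbers: the degree of $\varphi$ as a polynomial, and the frequency at which $\varphi$ stops growing. The table shows the resulting dependence on the treebank size $M$.

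| Weight $\varphi(c)$ | Sentence probability | MPD |
|---|---|---|
| $c$ (relative frequency) | $M$ | intractable |
| $c(c-1)/2$ | $M^2$ | intractable |
| $\min(c,1)$ (types) | intractable | $M$ |
| $\min(c,s)$ (clipping) | intractable | $M^s$ |
| $c$ if $c\ge2$, else $0$ (cut-off) | intractable | intractable |

Several ingredients come from earlier work. Our reduction adapts the device of Sima'an (1996) that counts consistently assigned variables, with occurrences of one fragment in the role of his derivations. Our algorithms extend Goodman's construction from single nodes to sets of nodes; pairs of trees are also the basis of Sangati and Zuidema's fragment selection. Splitting a formula's variables into groups is the standard route to exact exponents (Williams, 2005). Similar phenomena are known for frequent itemsets, whose optimization and counting are hard (Gunopulos et al., 2003), and for entrywise functions of matrices, where polynomials are the ones that preserve low rank (Alman et al., 2020).

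Section 2 fixes the definitions, section 3 states and proves the results, and section 4 discusses where the difficulty comes from.

## 2 Preliminaries

### 2.1 Treebank grammars

Trees have non-terminals at internal nodes and terminals at leaves. Every internal node has at least two children, or else a single terminal child. The **rule** at a node consists of its label and those of its children. A **treebank** is a list of trees, repetitions allowed.¹ We write $M$ for its total number of nodes, $h$ for the size of its largest tree, and $V_N$ for its set of non-terminals.

A **fragment** at an internal node is obtained by keeping the rule at that node and, at each non-terminal child, either stopping or continuing in the same way. The **frequency** $c(f)$ is the number of treebank nodes at which the fragment $f$ occurs.

A **weighting** is a non-decreasing function $\varphi:\mathbb N\to\mathbb N$ with $\varphi(0)=0$ that is not identically zero. We assume that $\varphi(c)$ is bounded by a polynomial in $c$ and computable in time polynomial in $c$. The weighting is fixed and is not part of the input. Let $c_0$ be the least $c$ with $\varphi(c)>0$.

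A treebank and a weighting define an STSG with start symbol $S$. Its elementary-trees are the fragments of positive weight, and a fragment $f$ with root $A$ has probability

$$PT(f)=\frac{\varphi(c(f))}{Z_A},\qquad Z_A=\sum_{root(f')=A}\varphi(c(f')).$$

We call the $Z_A$ **normalizers**. Bod's relative-frequency model is the case $\varphi(c)=c$.

A **derivation** is a parse together with a set of **cuts**, the internal nodes below the root at which substitution takes place. Its probability is the product of the probabilities of the resulting fragments. For a parse or a sentence $x$, let $P(x)$ be the sum and $D(x)$ the maximum of the probabilities of its derivations.

Write $\Delta^k\varphi(b)=\sum_{i=0}^k(-1)^{k-i}\binom ki\varphi(b+i)$. The two numbers that govern our results are the following.

- The **degree** $\deg\varphi$ is the degree of $\varphi$ if $\varphi$ is a polynomial, and $\infty$ otherwise. Thus $k\le\deg\varphi$ iff $\Delta^k\varphi(b)\neq0$ for some $b\geq0$.
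- The **saturation point** $\operatorname{sat}\varphi$ is the largest $s$ with $\varphi(s)>\varphi(s-1)$ if $\varphi$ is bounded, and $\infty$ otherwise. Thus $k\le\operatorname{sat}\varphi$ iff $\varphi(b+k)>\varphi(b+k-1)$ for some $b\ge0$.

Since a bounded polynomial is constant, at least one of the two is infinite.

¹ We allow any root label. If all roots must be the start symbol, put each tree with another root $A$ under a rule $S\to z\,A$. The terminal $z$ never occurs in our sentences, so for our purposes only the normalizer of the start symbol changes.

### 2.2 The problems and the hypotheses

The input is a treebank, its normalizers, and a sentence $w$ of length $n$.

**MPD** Find a derivation of $w$ with probability $D(w)$, if $w$ has a derivation.

**SP** Compute the sentence probability $P(w)$.

The normalizers are supplied because they are computed off-line, once per treebank. This only strengthens the lower bounds.

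The **exponent** of a problem is the infimum of the $e$ for which, after preprocessing the treebank in time polynomial in $M$, each sentence can be handled in time $M^e\cdot\mathrm{poly}(n,h,|V_N|)$. If the exponent is infinite, the problem has no polynomial-time algorithm.

We use two standard hypotheses (Impagliazzo and Paturi, 2001).

- **ETH:** for some $\delta>0$, 3SAT on $N$ variables cannot be decided in time $O(2^{\delta N})$.
- **SETH:** for every $\delta>0$ there is a $q$ such that $q$SAT on $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

## 3 Complexity of MPD and SP

### 3.1 SAT to MPD and SP

One construction underlies nearly all our lower bounds. Split the variables $u_1,\dots,u_N$ into $k$ **groups** of $N/k$ variables each. Fix a set $J\subseteq\{1,\dots,k\}$, an integer $b\ge0$ and a tolerance $0<\eta\le\frac12$.

Fix also a list of clauses, called **slots**, that includes the tautology $u_i\vee\overline u_i$ for every $i$. A **formula** $F$ is a set of slots that includes these tautologies. The treebank will depend on the slots but not on $F$.

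**Reduction:** Go through the slots, writing one symbol $X$ for each occurrence of a literal and the terminal $\#$ after each slot. Each of these $X$'s is a **site**. A **skeleton** is a tree with root $S$ that has this string as its frontier. Its internal nodes have at least two children and pairwise distinct labels, all different from $X$. It is **flat** if $S$ is its only internal node. Fix a skeleton and let $\nu$ be its number of nodes.

The treebank $T_J$ and the sentence are built as follows.

1. For a partial assignment $\alpha$, let $t_\alpha$ be the skeleton in which a site has the child $z$ if $\alpha$ makes its literal false, and the child $a$ otherwise. Include $t_\alpha$ for every $j\in J$ and every assignment $\alpha$ to exactly the variables of group $j$. Include $b$ copies of $t_\emptyset$. These are the **main trees**. Together they have at most $M_0=2\nu(b+k2^{N/k})$ nodes.
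2. Include $c_0$ copies of the tree $X\to a\,a$.
3. For each non-terminal $A\ne S$ of the skeleton, $X$ included, include $c_0$ copies of a **padding tree**. This is a binary tree with root $A$ and $g$ leaves, each of which is a $z$ and an only child. Its other non-terminals are new and pairwise distinct. We take
$$g=\lceil 2\nu+2\log_2(1+\varphi(M_0))+\log_2(1/\eta)\rceil .$$
4. The sentence $w_F$ has one block per slot $C$. The block is $a^{2|C|-1}\#$ if $C\in F$, and $a^{2|C|}\#$ otherwise.

Figure 1 shows the main trees for the clause $u_1\vee\overline u_2$, with $k=N=2$, $J=\{1,2\}$ and $b=0$.

| $\alpha$ | $u_1\vee\overline u_1$ | $u_2\vee\overline u_2$ | $u_1\vee\overline u_2$ |
|---|---|---|---|
| $u_1$ true | $a\ z$ | $a\ a$ | $a\ a$ |
| $u_1$ false | $z\ a$ | $a\ a$ | $z\ a$ |
| $u_2$ true | $a\ a$ | $a\ z$ | $a\ z$ |
| $u_2$ false | $a\ a$ | $z\ a$ | $a\ a$ |

*Figure 1: The children of the sites in the four main trees. The sentence is $aaa\#aaa\#aaa\#$.*

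**The probabilities:** Assume $Z_S>0$, since otherwise there are no derivations. The sentence contains no $z$, so its parses use only the rules of the skeleton and the rules $X\to a$ and $X\to aa$. The block lengths force exactly one site of each slot in $F$ to use $X\to a$, and all other sites to use $X\to aa$.

A parse is therefore a **choice** $\sigma$ of one literal from each slot of $F$. Put $e_j(\sigma)=1$ if no variable of group $j$ has both its literals chosen, and $e_j(\sigma)=0$ otherwise. Call $\sigma$ **consistent** if $e_j(\sigma)=1$ for all $j$. Then $F$ is satisfiable iff it has a consistent choice.

The rule $X\to aa$ never occurs below the root of a treebank tree, so every site that uses it must be a cut. The number $m_F$ of these sites does not depend on $\sigma$. The **principal derivation** of $\sigma$ has no other cuts. Its top fragment $f_\sigma$ is the skeleton with an $a$ under each chosen site.

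This fragment occurs in $t_\alpha$ iff $\alpha$ makes no chosen literal false. Because of the tautologies, some literal of every variable is chosen. Hence exactly $e_j(\sigma)$ assignments to group $j$ have this property. In the example, the choice $(u_1,u_2,u_1)$ occurs in rows 1 and 3, while $(u_1,u_2,\overline u_2)$ occurs only in row 1.

With $\Lambda=(\varphi(c_0)/Z_X)^{m_F}/Z_S$, the principal derivation of $\sigma$ thus has probability

$$\Lambda\cdot\varphi\Big(b+\sum_{j\in J}e_j(\sigma)\Big).\tag{1}$$

Any other derivation of $w_F$ has an additional cut, at a node labelled $A\neq S$. The root of the padding tree of $A$ has at least $2^g$ fragments, each of frequency $c_0$, so $Z_A\ge2^g$. The top fragment and the fragment below the additional cut occur only in main trees, so both have weight at most $\varphi(M_0)$. The derivation therefore has probability at most $\Lambda\,\varphi(M_0)^22^{-g}$. There are at most $2^\nu$ choices and $2^\nu$ sets of cuts. By the definition of $g$,

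$$\text{the non-principal derivations of }w_F\text{ have total probability at most }\eta\Lambda.\tag{2}$$

**Cost of the reduction:** The trees are easy to list, but the reduction must also supply the normalizers. For $\varphi(c)=c$ this takes polynomial time. The number of fragments at a node $v$ satisfies $a_v=\prod_u(1+a_u)$, where $u$ ranges over the non-terminal children of $v$, and $Z_A$ is the sum of the $a_v$ over the nodes labelled $A$ (Goodman, 1996).

For a general weighting we need the normalizers only when the skeleton is flat. Those other than $Z_S$ follow from the same recurrence and the frequencies of the rules for $X$, since every fragment of a padding tree has frequency $c_0$.

A fragment rooted at $S$ leaves each site open or gives it $a$ or $z$. Its frequency depends only on the set of letters given to the sites of each literal. A literal with $r$ sites realizes the four possible sets in $1$, $2^r-1$, $2^r-1$ and $3^r-2^{r+1}+1$ ways.

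For each group $j$, enumerate the $16^{N/k}$ combinations of these sets. This tabulates the ways of treating the sites of group $j$ by two data: whether a $z$ is used, and the number $c_j$ of assignments $\alpha$ to group $j$ for which $t_\alpha$ agrees with the treatment. There are three cases.

- A fragment without $z$ has frequency $b+\sum_{j\in J}c_j$. Such fragments are counted by convolving the tables.
- A fragment with $z$'s in group $j$ only has frequency $c_j$ if $j\in J$, and $0$ otherwise. Each site outside the group may be open or carry $a$.
- A fragment with $z$'s in two groups has frequency $0$.

So $Z_S$ is computed in time $(2^{N/k}\nu(b+k))^{O(1)}$, where the constant depends only on $\varphi$.

**Answers are preserved for MPD:** Let $J=\{1,\dots,k\}$ and suppose $\varphi(b+k)>\varphi(b+k-1)$. Call a derivation **good** if it is the principal derivation of a consistent choice. A good derivation has probability $\Lambda\varphi(b+k)$. By (1) and (2), every other derivation has probability at most

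$$\Lambda\big(\varphi(b+k)-\tfrac12\big).\tag{3}$$

*Yes.* If $F$ is satisfiable, good derivations exist. Every MPD is then good, and its parse is a consistent choice.

*No.* If $F$ is unsatisfiable, no parse is a consistent choice, and $D(w_F)$ is at most (3).

**Answers are preserved for SP:** Suppose $\Delta^k\varphi(b)\ne0$. For each $J$, put $A_J=\sum_\sigma\varphi(b+\sum_{j\in J}e_j(\sigma))$. By (1) and (2), $A_J=\lfloor P(w_F)/\Lambda\rfloor$, where $P$ and $\Lambda$ refer to $T_J$. (If $Z_S=0$ in $T_J$, then $A_J=0$.) Consider

$$\sum_{J\subseteq\{1,\dots,k\}}(-1)^{k-|J|}A_J.\tag{4}$$

If $e_j(\sigma)=0$ for some $j$, the contributions of $\sigma$ cancel in pairs that differ only in whether $j\in J$. A consistent $\sigma$ contributes $\Delta^k\varphi(b)$. So (4) is $\Delta^k\varphi(b)$ times the number of consistent choices, and it is non-zero iff $F$ is satisfiable.

### 3.2 NP-completeness of MPD under relative frequency

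**Theorem 1.** *Let $\varphi(c)=c$. Deciding whether $D(w)$ reaches a given threshold is NP-complete, even if all trees are binary and $w$ has exactly one parse. For binary treebanks it is also NP-hard to find a parse generated by an MPD.*

The decision problem is in NP. A derivation has fewer than $2n$ internal nodes, and the frequencies of its fragments and the normalizers can be computed in polynomial time.

For the last statement, take a 3SAT instance and let the slots be its clauses and the tautologies. Apply section 3.1 with $F$ the set of all slots, $k=N$, $b=0$, $\eta=\frac12$ and a binary skeleton. There are only $2N$ main trees, so the reduction is polynomial. The parse of an MPD is a consistent choice iff the instance is satisfiable.

For sentences with one parse we reduce from Clique. Let a graph have $N$ vertices and $e\ge1$ edges, and let $3\le s\le N$ be the desired clique size.

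**Reduction:** Take a binary skeleton with frontier $X^N$, one site per vertex. Put $p=(2s-3)/(2s+1)$.

1. For each edge, include the skeleton with $z$ under the two endpoints and $a$ under the other sites.
2. Add trees $X\to a$ and $X\to z$ until these rules have frequencies $(2s-3)Ne$ and $4Ne$. Then $PT(X\to a)=p$.
3. For each skeleton label other than $S$ and $X$, add a padding tree with $2^g>e^2p^{-s}$. Since $p\ge\frac37$, some $g=O(N)$ suffices.

The sentence is $a^N$, which has exactly one parse. The threshold is $Q=\binom s2p^s/Z_S$.

**Answers are preserved:** A derivation with a cut at a node other than a site has probability at most $e^22^{-g}/Z_S<Q$.

Any other derivation cuts a set $K$ of sites. Its top fragment occurs in the tree of an edge iff both endpoints lie in $K$. If $e(K)$ is the number of such edges, its probability is

$$e(K)\,p^{|K|}/Z_S\ \le\ \binom{|K|}2p^{|K|}/Z_S.$$

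Going from $i\geq2$ to $i+1$ multiplies $\binom i2p^i$ by $p(i+1)/(i-1)$. This factor is greater than 1 for $i<s$ and less than 1 for $i\ge s$, so the unique maximum is at $i=s$. Hence the derivation reaches $Q$ iff $K$ is a clique of size $s$. This proves Theorem 1.

### 3.3 MPD and SP under arbitrary weightings

**Theorem 2.** *For every weighting $\varphi$, the exponent of MPD is at most $\operatorname{sat}\varphi$ and the exponent of SP is at most $\deg\varphi$. Under ETH, each exponent is infinite whenever its bound is infinite. Under SETH, each exponent equals its bound.*

**The algorithms:** Let $k$ be $\operatorname{sat}\varphi$ for MPD and $\deg\varphi$ for SP, and suppose that it is finite. Call a non-empty set $U$ of at most $k$ internal treebank nodes **matched** if they all have the same rule.

We build a weighted context-free grammar. Its non-terminals are the plain labels $A$, and a symbol $A_U$ for each matched set $U$ with label $A$. Let $U$ have the rule $A\to Y_1\dots Y_r$, and let $U_i$ be the set of $i$-th children of its nodes. The grammar has the rules

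$$A_U\to Y_1'\dots Y_r'\quad(\text{weight }1),\qquad A\to Y_1'\dots Y_r'\quad(\text{weight }\lambda_{|U|}/Z_A).$$

Each $Y_i'$ is either $Y_i$ or, if $U_i$ is matched, $(Y_i)_{U_i}$. Rules of the second kind are omitted if $Z_A=0$. Duplicate rules are merged, by sum for SP and by maximum for MPD.

Rewriting $A_U$ until only plain symbols remain produces exactly the fragments that occur at all nodes of $U$, each in one way. So a fragment $f$ is produced from $A$ through $\binom{c(f)}j$ sets of size $j$, each time with weight $\lambda_j/Z_A$.

For SP take $\lambda_j=\Delta^j\varphi(0)$. For MPD take $\lambda_j=\varphi(j)$. In these two cases we have, respectively,

$$\sum_{j=1}^k\lambda_j\binom cj=\varphi(c)\qquad\text{and}\qquad\max_{1\le j\le\min(c,k)}\lambda_j=\varphi(c)\quad(c\geq1).$$

The first identity is Newton's formula, and the second holds because $\varphi$ is non-decreasing and constant from $k$ on. Every fragment thus receives its correct probability. The inside algorithm computes $P(w)$, and the Viterbi algorithm finds an MPD.

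The $Y_i'$ are chosen independently, so a chart parser can process all rules of $U$ together, from left to right, in $O(rn^3)$ operations. The sum of $r$ over all $U$ is at most $M^k$. The total is $O(M^kn^3)$ operations on numbers of length polynomial in $n$, $h$, $|V_N|$ and $\log M$.

**The lower bounds:** Let $k$ be any integer with $1\le k\le\operatorname{sat}\varphi$ for MPD, or $1\le k\le\deg\varphi$ for SP. Choose $b$ as in section 2.1.

Apply section 3.1 with a flat skeleton and $\eta=\frac12$. The slots are all clauses of at most $q$ distinct literals over $N$ variables, where $q\ge3$ is fixed and $k$ divides $N$. The treebanks then depend only on $N$, and

$$M\le2^{N/k}\,\mathrm{poly}(N),\qquad n,\ h,\ |V_N|\le\mathrm{poly}(N).$$

Any $q$SAT instance on these variables is decided by one call to MPD, or by at most $2^k$ calls to SP.

Suppose that the problem has finite exponent. Building, normalizing and preprocessing the treebanks and answering the calls then takes time $2^{BN/k}\mathrm{poly}(N)$, where $B\geq1$ is independent of $k$ and $q$. If the bound in the theorem is infinite, $k$ may be taken arbitrarily large. With $q=3$ this contradicts ETH, and hence SETH, which implies ETH.

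Now let the bound be finite, take $k$ equal to it, and suppose that the exponent is less than $k-\varepsilon$ for some $\varepsilon>0$. Given a $q$SAT instance on $N'$ variables, put $L=\lceil2B\rceil$ and $N=k\lfloor N'/(kL)\rfloor$. Prepare the treebanks for $N$ variables once, in time $2^{N'/2}\mathrm{poly}(N')$.

For each assignment to the other $N'-N$ variables, simplify the instance. Unless a clause has become empty, decide the remainder by the calls above. The total time is

$$\big(2^{N'/2}+2^{N'-N}\,2^{N(1-\varepsilon/k)}\big)\,\mathrm{poly}(N').$$

This is $O(2^{(1-\delta)N'})$ for a $\delta>0$ that does not depend on $q$, which contradicts SETH. This proves Theorem 2.

### 3.4 The size of equivalent grammars

For methods of Goodman's kind, no hypothesis is needed. An **annotated grammar** is a weighted context-free grammar whose non-terminals are annotated copies of treebank labels. Erasing the annotations turns its trees into parses.

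It **represents $P$** if, for each parse $t$, the weights of the annotated versions of $t$ sum to $P(t)$. Here weights may be any real numbers. It **represents $D$** if the weights are non-negative and the largest weight of an annotated version of $t$ is $D(t)$.

**Theorem 3.** *If $k=\operatorname{sat}\varphi$ is finite, $O(M^k)$ non-terminals suffice to represent $D$. For every finite $k\le\operatorname{sat}\varphi$, there are arbitrarily large treebanks that require $M^{k-o(1)}$ non-terminals. The same holds for $P$ with $\deg\varphi$ in place of $\operatorname{sat}\varphi$. For $\varphi(c)=c$, representing $D$ can require $2^{\Omega(\sqrt M)}$ non-terminals.*

The upper bounds are given by the grammars of section 3.3.

For the lower bounds, choose $b$ as before, and let the slots be two copies of the list of $N$ tautologies. The skeleton has one internal node $Y$ besides $S$, which dominates the first copy. Let $F$ contain all slots, $J=\{1,\dots,k\}$ and $\eta=2^{-N-1}$. Again $M\le2^{N/k}\mathrm{poly}(N)$.

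A parse $t(x,y)$ is now a pair of assignments $x,y\in\{0,1\}^N$. The subtree at $Y$ depends only on $x$, and the rest depends only on $y$. Moreover $e_j=1$ iff $x$ and $y$ agree on group $j$.

**Representing $D$:** By (1) and (3), $D(t(x,x))=\Lambda\varphi(b+k)$ for every $x$, and $D(t(x,y))$ is smaller when $x\ne y$.

Suppose that best annotated versions of $t(x,x)$ and $t(y,y)$, with $x\neq y$, have the same annotation at $Y$. Exchanging their subtrees at $Y$ preserves the product of the two weights. This gives

$$D(t(x,y))\,D(t(y,x))\ge D(t(x,x))\,D(t(y,y)),$$

which is impossible. So $Y$ has at least $2^N\geq M^{k-o(1)}$ annotations. For $\varphi(c)=c$ we may take $k=N$ and $b=0$, and then $M=O(N^2)$.

**Representing $P$:** Let $H$ be the matrix with entries $P(t(x,y))/\Lambda$. Summing over the annotation at $Y$ shows that the number of annotations is at least the rank of $H$.

By (1) and (2), $H=\Phi+E$, where $\Phi(x,y)=\varphi(b+\sum_je_j)$ and the entries of $E$ lie in $[0,\eta]$. The operator norm of $E$ is therefore at most $2^N\eta=\frac12$. Newton's formula gives

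$$\Phi=\sum_{K\subseteq\{1,\dots,k\}}\Delta^{|K|}\varphi(b)\ B_{K,1}\otimes\dots\otimes B_{K,k}.$$

Here $B_{K,j}$ has order $2^{N/k}$. It is the identity matrix if $j\in K$ and the all-ones matrix otherwise.

Let $W$ be the $k$-th tensor power of the space of vectors with coordinate sum zero. On $W$, all terms vanish except $K=\{1,\dots,k\}$. So $\Phi$ acts on $W$ as multiplication by the non-zero integer $\Delta^k\varphi(b)$, and $H$ is injective on $W$. Its rank is at least $(2^{N/k}-1)^k\geq M^{k-o(1)}$. This proves Theorem 3.

### 3.5 Approximation

When approximate answers are allowed, SP becomes tractable for all weightings, but MPD stays hard.

**Theorem 4.** *(a) For every weighting, SP has a fully polynomial randomized approximation scheme.*

*(b) Let $0<\varepsilon<1$. No polynomial-time algorithm always finds a derivation whose probability is within a factor $2^{n^{1-\varepsilon}}$ of $D(w)$. This holds for $\varphi(c)=c$ unless $\mathrm P=\mathrm{NP}$, and for every unbounded weighting under ETH.*

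**Approximating SP:** We use importance sampling in the manner of Karp, Luby and Madras (1989). Put $\psi(c)=\binom c{c_0}$. It has the same zeros as $\varphi$, and $M^{-c_0}\le\varphi(c)/\psi(c)\le\varphi(M)$ for $c_0\le c\le M$.

Estimate the inside probability of each label $A$ over each span, in order of increasing span length. This probability is a sum over fragments $f$ with root $A$ and over ways of matching their frontiers to the span. Each term is $\varphi(c(f))/Z_A$ times inside probabilities of strictly shorter spans. Substitute the estimates already obtained for those.

If $\varphi$ is replaced by $\psi$, the chart of section 3.3, with $k=c_0$, $\lambda_k=1$ and the other $\lambda_j=0$, computes this sum exactly. Tracing back through the chart samples a term in proportion to its value. The desired sum is the computed sum times the expectation of $\varphi(c(f))/\psi(c(f))$.

This ratio lies in a polynomially bounded range. By Hoeffding's inequality, polynomially many samples give relative error $\delta$ at all chart entries with high probability, even when each estimate is rounded to $O(\log(1/\delta))$ significant bits.

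By induction, the accumulated error on a span of length $\ell$ is a factor between $(1-\delta)^{2\ell-1}$ and $(1+\delta)^{2\ell-1}$. Taking $\delta$ to be the desired error divided by $4n$ proves (a).

**Approximating MPD:** Start with the instance $w_F$ of section 3.2 for $\varphi(c)=c$, or that of section 3.3 with $q=3$ for an unbounded weighting. Put $\gamma=1/(2\varphi(b+k))$ and $R=\lceil((|w_F|+1)/\gamma)^{1/\varepsilon}\rceil$, which is polynomial in the size of the formula.

Add a new start symbol $S'$, a new terminal $d$, and $c_0$ copies of the tree $S'\to(S\,d)^R$ with a $z$ under each $S$. This adds $\varphi(c_0R)$ to $Z_S$, and $Z_{S'}=\varphi(c_0)2^R$. The new sentence is $(w_F\,d)^R$. Its derivations consist of the rule for $S'$ followed by $R$ independent derivations of $w_F$.

Suppose that $F$ is satisfiable and that none of these $R$ derivations is good. By (3), each loses a factor of at least $1/(1-\gamma)$. The total loss is at least $\exp(\gamma R)>2^{n^{1-\varepsilon}}$, where $n=R(|w_F|+1)$.

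An approximation algorithm must therefore reveal a consistent choice whenever there is one. For $\varphi(c)=c$ this decides 3SAT in polynomial time. For an unbounded weighting it decides 3SAT in time $2^{O(N/k)}\mathrm{poly}(N)$ for every $k$, with a constant independent of $k$. This proves (b).

## 4 Conclusion and discussion

Measured against the treebank, the MPD of relative-frequency DOP is NP-hard to find or to approximate, while the sum over all derivations is easy. Across weightings, the cost of summing is set by the degree and the cost of maximizing by the saturation point. One of the two is always infinite.

Sima'an (1996) traced the hardness of the MPP to the maximization of a sum. Our results locate such a sum inside each elementary-tree, since a frequency is a sum over occurrences. An explicit grammar hides it by evaluating it in advance for every fragment, and Theorem 3 shows that no annotation scheme can do this compactly. The weighting $\min(c,1)$ replaces the sum over occurrences by a maximum. Maximizing over derivations then becomes easy, and summing over them becomes hard.

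Frequency cut-offs deserve a remark. Discarding the fragments that occur once makes the grammar smaller. Yet it gives $\varphi$ infinite degree without making it bounded, so under ETH both exact problems become intractable. Clipping frequencies at a small value, by contrast, gives an exact polynomial-time MPD over all fragments, once the normalizers are known.

The classification covers weights that depend on frequency and root label. It does not cover weights that depend on the shape of a fragment, such as the particular redefinition proposed by Sima'an (1996). Nor does it conflict with parsers that bound the size of their fragments, whose grammars are polynomial in the treebank. It shows that, for the MPD under relative frequency, some departure from the full model is unavoidable in the worst case.
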